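# The exact convergence rate of push-sum on directed rings with Beta distributed proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost sure convergence rate of randomized push-sum is a second Lyapunov exponent, usually approached through bounds and simulations. We compute it exactly on the directed ring of any size $N\ge3$, when in each round vertex $j$ sends an independent $\mathrm{Beta}(a,b_j)$ proportion to its successor and $\sum_j(a+b_j)>1$. The mean proportions can be arbitrary. The rate is the real part of a ratio of two one-dimensional integrals. For uniform proportions it is given by Bessel functions, as $-\frac\pi N J_{N+1/2}(\pi)/J_{N-1/2}(\pi)$. Up to $O(N^{-4})$, this value lies halfway between the rate of the mean dynamics and the second moment bound. The proof uses a measure on polygons inscribed in a circle that is stationary for holomorphic test functions.

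## 1 Introduction

Push-sum was introduced by Kempe, Dobra and Gehrke [14] and extended, as weighted gossip, by Bénézit et al. [4]. It averages numbers held by the vertices of a network using one-way messages only. Each vertex repeatedly hands over a proportion of a value and of a weight, and estimates the average by their ratio. Randomness may enter through the recipients or through the proportions. Random proportions are used, for instance, to keep the inputs private [7].

Bénézit et al. asked for an analytic computation of the speed of convergence. Gerencsér and Gerencsér [9] identified the almost sure (a.s.) rate as the second Lyapunov exponent of the update matrices. Such exponents are uncomputable in general [17], and later work turned to upper bounds. Building on [13], Gerencsér [8] bounded the rate by second moments. Gerencsér and Kornyik reduced this bound to a scalar equation in the eigenvalues of a symmetric transitive network, first for synchronous gossip [10] and then for a wider class that allows random proportions [11]. They also extended the second moment bound to Markovian communication [12]. In these papers the distance between the bound and the true rate is assessed by simulation.

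We answer the question of [4] for a family of networks of every size. As in [10], every vertex sends one message per round. The network is the directed ring, so the recipients are fixed and the randomness lies in the proportions, which are Beta distributed. To our knowledge, this rate had not been computed for any $N\ge4$.

The usual route to a Lyapunov exponent needs the stationary law of the direction of the error. We avoid that law by letting the matrices act on complex vectors, viewed as convex polygons. An update places a new vertex on every side. If the polygon is inscribed in a circle, Cauchy's theorem moves the new vertices from the chords to the arcs, without changing the expectation of any bounded holomorphic function. On the arcs, stationarity becomes a symmetry of a product measure.

The model and the method have several precedents.

- The same matrices describe the repeated random subdivision of a polygon. Volkov [18] and Nguyen and Volkov [16] obtained exact rates for triangles.
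- They also define the Beta random walk of Barraquand and Corwin [2], wrapped around a ring. The product structure we use is known for positive solutions of that model [1], and our measure continues it to imaginary increments.
- Computing a disorder average by moving the randomness into the complex plane goes back to Lloyd [15].
- A degenerate limit of the model corresponds to a spin chain [5]. A non-rigorous replica reading of Basso's slope formula [3] predicts the rate in that limit, given in (15) below. This suggested the form of the general answer.

Section 2 states the results, Section 3 prepares the tools and Section 4 contains the proofs. Section 5 compares the exact rate with the second moment bound, and Section 6 closes with a conjecture.

## 2 Main results

Let $N\ge3$, with vertices indexed modulo $N$. The symbol $i$ always denotes the imaginary unit. At time $t$, vertex $j$ sends the proportion $Q_j(t)$ of its value and weight to vertex $j+1$. Thus
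$$
x(t)^\top=x(t-1)^\top K(t),\qquad w(t)^\top=w(t-1)^\top K(t),
$$
$$
K(t)=\sum_j\Big((1-Q_j(t))\,e_je_j^\top+Q_j(t)\,e_je_{j+1}^\top\Big),
$$
where $x(0)\in\mathbb R^N$ and $w(0)=\mathbf 1$. The target is $\bar x=\frac1N\sum_jx_j(0)$. We write $K$ for a generic update.

Throughout, the $Q_j(t)$ are independent, and $Q_j(t)$ has the $\mathrm{Beta}(a,b_j)$ density, proportional to $q^{a-1}(1-q)^{b_j-1}$. We assume
$$
a>0,\qquad b_j>0,\qquad \sum_jc_j>1,\quad\text{where } c_j:=a+b_j. \tag{1}
$$
Every vector of mean proportions $a/c_j$ in $(0,1)^N$ is allowed. With the means fixed, $a$ sets the noise level.

Let $\psi=\Gamma'/\Gamma$, let $\mathcal L$ be the horizontal line $\mathbb R-i$, and put
$$
W(p)=\prod_{j=1}^N\frac{\Gamma(p)}{\Gamma(p+c_j)} .
$$

**Theorem 1.** *Assume (1). For every non-constant $x(0)$,*
$$
\lim_{t\to\infty}\frac1t\log\max_j\left|\frac{x_j(t)}{w_j(t)}-\bar x\right|=\chi\quad a.s., \tag{2}
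$$
*where*
$$
\chi=\operatorname{Re}\ \frac{\displaystyle\int_{\mathcal L}e^{2\pi ip}\,W(p)\,\big(\psi(p+a)-\psi(p)\big)\,dp}{\displaystyle\int_{\mathcal L}e^{2\pi ip}\,W(p)\,dp}. \tag{3}
$$
*Both integrals converge absolutely, and the denominator is not zero.*

**Corollary 1.** *If $a$ and all $b_j$ are positive integers, then $\chi$ is a rational function of $\pi^2$ with rational coefficients, obtained from finitely many residues.*

When all vertices behave alike, the rate has a geometric description that is exact at every finite time.

**Theorem 2.** *Assume (1) with all $c_j=c$. Let $f\in\mathbb C^N$ list, counterclockwise, the vertices of a random polygon inscribed in the unit circle. Let its central angles $\theta_1,\dots,\theta_N$ have density proportional to $\prod_j\sin(\theta_j/2)^{c-1}$ on $\sum_j\theta_j=2\pi$, independently of the updates. Then $f^{(t)}=K(t)\cdots K(1)f$ satisfies*
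$$
\mathbb E\log\big|f^{(t)}_2-f^{(t)}_1\big|=\mathbb E\log|f_2-f_1|+\chi t\qquad\text{for all }t\ge0 .
$$

For uniform proportions the integrals can be evaluated in terms of the Bessel functions $J_\nu$.

**Theorem 3.** *If the proportions are uniform on $(0,1)$, then*
$$
\chi=-\frac{\pi}{N}\,\frac{J_{N+1/2}(\pi)}{J_{N-1/2}(\pi)} . \tag{4}
$$
*Equivalently, $\chi=-r_N/N$, where $r_2=3$ and $r_{n+1}=2n+1-\pi^2/r_n$. As $N\to\infty$,*
$$
\chi=-\frac{\pi^2}{N(2N+1)}+O(N^{-4}).
$$

For example, (4) gives $\frac{\pi^2}{9}-\frac53$ for $N=3$ and $-\frac{105-10\pi^2}{60-4\pi^2}$ for $N=4$.

## 3 Tools

We first reduce the problem to the shrinking of polygons. For $f\in\mathbb C^N$, write
$$
d_j(f)=f_{j+1}-f_j,\qquad \operatorname{per}(f)=\sum_j|d_j(f)|,\qquad f^{(t)}=K(t)\cdots K(1)f .
$$
Since $(Kf)_j=(1-Q_j)f_j+Q_jf_{j+1}$, we have
$$
d_j(Kf)=(1-Q_j)\,d_j(f)+Q_{j+1}\,d_{j+1}(f),\qquad \operatorname{per}(Kf)\le\operatorname{per}(f). \tag{5}
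$$

**Lemma 1.** *There is a constant $C_0$, depending only on the Beta parameters, with the following property. If $F$ is a complex function of $n$ of the variables $Q_j(t)$ and is affine in each of them, then*
$$
\mathbb E\log|F|\ge\log\max_{q\in\{0,1\}^n}|F(q)|-nC_0 .
$$

*Proof.* Let $n=1$ and normalize so that $\max(|F(0)|,|F(1)|)=1$. If $|F(1)-F(0)|\le1/2$, then $|F|\ge1/2$ on $[0,1]$. Otherwise $|F(q)|\ge|q-q_0|/2$, where $q_0$ is the real part of the root of $F$. A Beta density lies in $L^r$ for some $r>1$, so Hölder's inequality bounds $\mathbb E\log|Q-q_0|$ from below uniformly in $q_0$.

For general $n$, fix a maximizing corner and replace the variables by its coordinates one at a time. ∎

We use the following consequence of the Furstenberg–Kifer theorem [6]. Let $M(t)$ be i.i.d. invertible linear maps of a finite-dimensional real space, with $\mathbb E\log^+\|M(1)^{\pm1}\|<\infty$. Suppose that no proper non-zero subspace is a.s. invariant. Then for every $v\ne0$,
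$$
\frac1t\log\|M(t)\cdots M(1)v\|\longrightarrow\lim_{s\to\infty}\frac1s\,\mathbb E\log\|M(s)\cdots M(1)\|\quad a.s.
$$
The convergence also holds in $L^1$, because the left side is dominated by averages of i.i.d. integrable variables.

**Lemma 2.** *There is a finite constant $\chi$ such that (2) holds for every non-constant $x(0)$, and $\frac1t\mathbb E\log\operatorname{per}(f^{(t)})\to\chi$ for every non-constant $f\in\mathbb C^N$.*

*Proof.* The determinant of $K$ is affine in each $Q_j$ and equals $1$ at $Q=0$. By Lemma 1, $K$ is a.s. invertible and $\mathbb E\log^+\|K^{-1}\|<\infty$.

Consider the action $K^\top v=v+\sum_jQ_jv_j(e_{j+1}-e_j)$ on $\mathbf 1^\perp$. By continuity, an a.s. invariant subspace is invariant for all $Q\in[0,1]^N$. If it contains a vector with $v_j\neq0$, then it contains $e_{j+1}-e_j$, hence $e_{j+2}-e_{j+1}$, and so on. This action is therefore irreducible, and so is the dual action of $K$ on $\mathbb R^N/\mathbb R\mathbf 1$.

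The two actions have the same top exponent $\chi$, since reversing the order of the factors preserves the law of a product. The perimeter is a norm modulo constants. Applying the cited theorem to the real and imaginary parts of $f$ gives the second claim.

For the first claim, apply the theorem to
$$
x(t)-\bar xw(t)=K(t)^\top\cdots K(1)^\top\big(x(0)-\bar x\mathbf 1\big).
$$
It remains to check that $\log w_j(t)=o(t)$. Let $m(t)=\min_j\min(Q_j(t),1-Q_j(t))$. Some vertex has weight at least $1$ at time $t-N$, and it reaches every vertex in $N$ rounds. Hence
$$
m(t-N+1)\cdots m(t)\le w_j(t)\le N .
$$
Since $\mathbb E|\log m(1)|<\infty$, we have $\log m(t)=o(t)$ a.s. ∎

From now on, $\chi$ denotes the constant of Lemma 2. Let
$$
D=\Big\{f\in\mathbb C^N:\ f_{j+1}\ne f_j\ \text{ and }\ \operatorname{Im}\frac{f_k-f_j}{f_{j+1}-f_j}>0\ \text{ for all } j\text{ and all }k\notin\{j,j+1\}\Big\}.
$$
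This is the open set of strictly convex, counterclockwise polygons. If $f\in D$ is inscribed in the unit circle, its $j$-th *cap* is the convex hull of the counterclockwise arc from $f_j$ to $f_{j+1}$, with these two points removed.

**Lemma 3.** *Let $f\in D$. Let $S_1,\dots,S_N$ be either its open sides or, if $f$ is inscribed, its caps. Every $z\in\prod_jS_j$ belongs to $D$ and satisfies $\operatorname{Im}\big(d_1(z)/d_1(f)\big)>0$.*

*Proof.* The set $S_j$ lies on or to the right of the directed line from $f_j$ to $f_{j+1}$. Since $N\ge3$, every other $S_k$ lies strictly to its left. Taking $j=1$ and $k=2$ gives the last claim.

The same separation shows that no $z_j$ is in the convex hull of the other points. So the points are distinct and no three are collinear. The imaginary parts defining $D$ therefore never vanish on the connected set $\prod_jS_j$. They are positive at the points of this set close to $f$, hence everywhere on it. ∎

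In particular, $Kf\in D$ a.s. for $f\in D$. For $z$ as in the lemma we define
$$
L(f,z)=\operatorname{Log}\frac{d_1(z)}{d_1(f)},\qquad 0<\operatorname{Im}L<\pi .
$$
All complex logarithms and powers are principal values.

We next introduce complex weights for the central angles. For $c>0$, let
$$
g_c(x)=\frac{i\,(1-e^{-ix})^{c-1}}{\Gamma(c)},\qquad x>0 .
$$
For a function $h$ on $(0,\infty)$ and $p\in\mathcal L$, put $\hat h(p)=\int_0^\infty e^{-ipx}h(x)\,dx$. Let $\Delta_n$ be the set of $x\in(0,\infty)^n$ with coordinate sum $2\pi$, equipped with the measure $dx_1\cdots dx_{n-1}$.

**Lemma 4.**

1. *We have $\hat g_c(p)=\Gamma(p)/\Gamma(p+c)$. The transform of $ix\,g_c(x)$ is $(\psi(p+c)-\psi(p))\,\hat g_c(p)$. For real $s$, the transform of $e^{-isx}g_c(x)$ is $\hat g_c(p+s)$.*
2. *Let $n\ge2$, and let $h_1,\dots,h_n$ be functions of these three types whose parameters $\gamma_1,\dots,\gamma_n$ have sum $\gamma>1$. Then $(1+|\log\min_jx_j|)\prod_j|h_j(x_j)|$ is integrable on $\Delta_n$, and*
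$$
\int_{\Delta_n}\prod_jh_j(x_j)\,dx=\frac1{2\pi}\int_{\mathcal L}e^{2\pi ip}\prod_j\hat h_j(p)\,dp ,
$$
*where the right side converges absolutely.*

*Proof.* (1) Replace $e^{-ix}$ by $\rho e^{-ix}$ with $0<\rho<1$, and integrate the binomial series term by term. The bounds $\frac12|1-e^{-ix}|\le|1-\rho e^{-ix}|\le2$ allow us to let $\rho\uparrow1$. This gives
$$
\Gamma(c)\,\hat g_c(p)=\sum_{k\ge0}\binom{c-1}{k}\frac{(-1)^k}{p+k}=\frac{\Gamma(c)\Gamma(p)}{\Gamma(p+c)},
$$
by the absolutely convergent partial fraction expansion of the Beta function. The other two transforms follow by differentiation and translation.

(2) For $\frac12\le\rho\le1$ and $0<x<2\pi$, concavity of the sine gives
$$
\frac{x(2\pi-x)}{4\pi}\le\sin\frac x2\le|1-e^{-i\rho x}|\le x .
$$
On $\Delta_n$, the product $\prod_j|h_j(\rho x_j)|$ is thus bounded, uniformly in $\rho$, by a constant times
$$
\prod_jx_j^{\gamma_j-1}(2\pi-x_j)^{\min(\gamma_j-1,0)} .
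$$
Away from the corners of $\Delta_n$, this is at most a multiple of a Dirichlet density. Near the corner $x_j=2\pi$, integrate the other coordinates with $r=2\pi-x_j$ fixed. This leaves a power of $r$ with exponent $\min(\gamma-2,\gamma-\gamma_j-1)>-1$. So the bound is integrable. All exponents are strictly above $-1$, so it remains integrable with the logarithmic factor.

The left side of the identity is the value of $h_1*\dots*h_n$ at $2\pi$. By the domination just proved, this convolution is left-continuous there.

Stirling's formula and the reflection formula give $\hat h_j(p)=O(|p|^{-\gamma_j})$ on $\mathcal L$, so the product of the transforms is integrable. Apply Fourier inversion to $e^{-x}(h_1*\dots*h_n)(x)$. It identifies the convolution almost everywhere with the continuous function $\frac1{2\pi}\int_{\mathcal L}e^{ipx}\prod_j\hat h_j(p)\,dp$. Left-continuity gives equality at $2\pi$. ∎

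By Lemma 4, the following complex measures on $\Delta_N$ and $\Delta_{2N}$ have finite total variation:
$$
\mu(d\theta)=\prod_jg_{c_j}(\theta_j)\,d\theta,\qquad
\nu(d\alpha\,d\beta)=\prod_jg_a(\alpha_j)\,e^{-ia\beta_j}g_{b_j}(\beta_j)\,d\alpha\,d\beta .
$$
For $\theta\in\Delta_N$, let $f^\theta\in D$ be the inscribed polygon with $f^\theta_j=e^{i(\theta_1+\dots+\theta_{j-1})}$. For $(\alpha,\beta)\in\Delta_{2N}$, set
$$
\theta_j=\alpha_j+\beta_j,\qquad \theta'_j=\beta_j+\alpha_{j+1},\qquad z_j=f_j^\theta e^{i\alpha_j}. \tag{6}
$$
Thus $z_j$ lies on the $j$-th arc of $f^\theta$, and $z=e^{i\alpha_1}f^{\theta'}$. The next proposition is the central step.

**Proposition 1.**

1. *Let $F(\theta,z)$ be measurable. Suppose that for each $\theta$ it is holomorphic in $z$ near the product of the caps of $f^\theta$, with $\operatorname{Im}F\ge0$ on that product. Then*
$$
\int\mathbb E\,F(\theta,Kf^\theta)\,d\mu=\int F(\theta,z)\,d\nu \tag{7}
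$$
*whenever both sides converge absolutely.*
2. *The images of $\nu$ under the maps $\theta$ and $\theta'$ of (6) are both equal to $\mu$.*

*Proof.* First suppose that $F$ is bounded, and fix $\theta$. In the coordinate
$$
q=\frac{z_j-f_j^\theta}{f_{j+1}^\theta-f_j^\theta},
$$
the $j$-th side is the interval $(0,1)$, and the rest of its cap lies in the open lower half-plane. The Beta density is holomorphic near this set. By Cauchy's theorem we may integrate along the arc in place of the side. The endpoints cause no difficulty, since detours of radius $\varepsilon$ around them contribute $O(\varepsilon^{\min(a,b_j)})$.

Dropping the index $j$, on the arc we have
$$
q=e^{-i\beta}\frac{1-e^{-i\alpha}}{1-e^{-i\theta}},\qquad
1-q=\frac{1-e^{-i\beta}}{1-e^{-i\theta}},\qquad
dq=\frac{ie^{-i\beta}\,d\alpha}{1-e^{-i\theta}} .
$$
For $0<x<2\pi$ we have $\arg(1-e^{-ix})=(\pi-x)/2$. The arguments of the factors therefore add up to $-\beta/2$ for $q$ and to $\alpha/2$ for $1-q$. Both lie in $(-\pi,\pi)$, so powers can be taken factor by factor. We obtain
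$$
g_c(\theta)\,\frac{\Gamma(c)}{\Gamma(a)\Gamma(b)}\,q^{a-1}(1-q)^{b-1}\,dq=g_a(\alpha)\,e^{-ia\beta}g_b(\beta)\,d\alpha .
$$
Deforming the $N$ variables one at a time and then integrating over $\theta$ proves (7) for bounded $F$.

In general, apply this to $F/(1-i\varepsilon F)$. Its modulus is at most $\min(|F|,1/\varepsilon)$ because $\operatorname{Im}F\ge0$. Dominated convergence as $\varepsilon\to0$ gives (7).

Taking $F$ to be an indicator depending only on $\theta$ shows that the image of $\nu$ under $\theta$ is $\mu$. All the $\alpha_j$ carry the same weight $g_a$, so $\nu$ is invariant under a cyclic shift of the $\alpha_j$ alone. This shift turns $\theta$ into $\theta'$, which proves the second statement. ∎

## 4 Proofs

Define $Z=\mu(\Delta_N)$ and $Y=\int i\alpha_2\,d\nu$. By Lemma 4,
$$
Z=\frac1{2\pi}\int_{\mathcal L}e^{2\pi ip}W(p)\,dp,\qquad
Y=\frac1{2\pi}\int_{\mathcal L}e^{2\pi ip}W(p)\big(\psi(p+a)-\psi(p)\big)\,dp, \tag{8}
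$$
and both integrals converge absolutely.

**Proposition 2.** *There is a real number $\omega$ such that $Y=(\chi+i\omega)Z$.*

*Proof.* For $f\in D$ and $t\ge0$, put
$$
F_t(f)=\mathbb E\,L\big(f^{(t)},f^{(t+1)}\big),\qquad h(f)=\log\frac{\operatorname{per}(f)}{|d_1(f)|}\ge0 .
$$

*Step 1: integrability.* By (5), $|d_1(f^{(t)})|\le\operatorname{per}(f)$. Together with Lemma 1 at the corner where all proportions vanish, this gives
$$
-C_0Nt\le\mathbb E\log\left|\frac{d_1(f^{(t)})}{d_1(f)}\right|\le h(f). \tag{9}
$$
The non-negative variable $\log\big(\operatorname{per}(f)/|d_1(f^{(t)})|\big)$ thus has mean at most $h(f)+C_0Nt$. Hence
$$
\mathbb E\big|L\big(f^{(t)},f^{(t+1)}\big)\big|\le2h(f)+C_0N(2t+1)+\pi . \tag{10}
$$

For almost every realization, $L(f^{(t)},f^{(t+1)})$ is holomorphic in $f\in D$ by Lemma 3. By (10) and the mean value inequality, its local suprema are integrable. So $F_t$ is holomorphic on $D$. It is also invariant under rotations of $f$, has imaginary part in $[0,\pi]$, and satisfies $F_{t+1}(f)=\mathbb EF_t(Kf)$.

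On $\Delta_N$ or $\Delta_{2N}$, the functions $h(f^\theta)$ and $h(f^{\theta'})$ are at most a constant plus the absolute logarithm of the smallest coordinate. By (10) and Lemma 4, all integrals in the next step converge absolutely.

*Step 2: an exact identity.* Both parts of Proposition 1, with $z=e^{i\alpha_1}f^{\theta'}$, give
$$
\int F_{t+1}(f^\theta)\,d\mu=\int F_t(z)\,d\nu=\int F_t(f^{\theta'})\,d\nu=\int F_t(f^\theta)\,d\mu .
$$
To evaluate this at $t=0$, note that $d_1(f^\theta)=f_2^\theta(1-e^{-i\theta_1})$ and $d_1(z)=z_2(1-e^{-i\theta_1'})$. Therefore
$$
L(f^\theta,z)=i\alpha_2+\operatorname{Log}(1-e^{-i\theta_1'})-\operatorname{Log}(1-e^{-i\theta_1}).
$$
The branch is correct, as the right side has imaginary part $(\alpha_1+\alpha_2)/2\in(0,\pi)$.

Apply (7) to $L(f^\theta,z)$. By the second part of Proposition 1, the two logarithms have the same $\nu$-integral and cancel. We conclude that
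$$
\int F_t(f^\theta)\,d\mu=Y\qquad\text{for all }t\ge0 . \tag{11}
$$

*Step 3: the limit.* Let $A_t=\frac1t\sum_{s<t}F_s$. Its real part telescopes:
$$
\operatorname{Re}A_t(f)=\frac1t\,\mathbb E\log\left|\frac{d_1(f^{(t)})}{d_1(f)}\right| .
$$
An update with all proportions $0$ is the identity, and one with all proportions $1$ is a cyclic shift. So $N$ such updates can bring any side to position $1$. Applying Lemma 1 conditionally on $f^{(t-N)}$ gives
$$
\mathbb E\log\operatorname{per}(f^{(t-N)})-\log N-C_0N^2\le\mathbb E\log|d_1(f^{(t)})|\le\mathbb E\log\operatorname{per}(f^{(t)}).
$$
By Lemma 2, $\operatorname{Re}A_t\to\chi$ everywhere on $D$.

By (9), $|A_t|\le h+C_0N+\pi$. Montel's theorem yields a subsequence converging to a holomorphic function with real part $\chi$. Such a function is locally constant, so it equals a single constant $\chi+i\omega$ on the connected set $\{f^\theta:\theta\in\Delta_N\}$. By (11), $\int A_t(f^\theta)\,d\mu=Y$ for every $t$. Dominated convergence along the subsequence gives $Y=(\chi+i\omega)Z$. ∎

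*Proof of Theorem 1.* By Lemma 2, Proposition 2 and (8), it only remains to show that $Z\ne0$. Keep $c_1,\dots,c_N$ fixed and define
$$
y(s)=\frac1{2\pi}\int_{\mathcal L}e^{2\pi ip}W(p)\big(\psi(p+s)-\psi(p)\big)\,dp .
$$
This function is holomorphic for $|\operatorname{Im}s|<1$, since the difference of digamma functions is bounded on $\mathcal L$, locally uniformly in $s$.

Suppose that $Z=0$. For $0<s<\min_jc_j$, the model with $a=s$ and $b_j=c_j-s$ satisfies (1) and has the same $Z$. Proposition 2 then gives $y(s)=0$ on this interval, so $y$ vanishes identically.

Let $G=g_{c_1}*\dots*g_{c_N}$. The difference $\psi(p+s+1)-\psi(p+s)=1/(p+s)$ is the transform of $e^{-isx}g_1(x)=ie^{-isx}$. By Lemma 4, for all real $s$,
$$
0=y(s+1)-y(s)=i\int_0^{2\pi}e^{-isx}\,G(2\pi-x)\,dx .
$$
Hence $G=0$ almost everywhere on $(0,2\pi)$.

However, $g_c(x)\sim i^cx^{c-1}/\Gamma(c)$ as $x\downarrow0$. It follows that $G(x)\sim i^\sigma x^{\sigma-1}/\Gamma(\sigma)$ with $\sigma=\sum_jc_j$. This is a contradiction. ∎

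*Proof of Corollary 1.* For integer parameters, $W(p)$ and $\psi(p+a)-\psi(p)$ are rational functions over $\mathbb Q$ with poles at integers. Close both contours in the upper half-plane. The ratio in (3) becomes $R(2\pi i)$ for a rational function $R$ over $\mathbb Q$. Its real part is $\frac12\big(R(2\pi i)+R(-2\pi i)\big)$, which belongs to $\mathbb Q(\pi^2)$. ∎

*Proof of Theorem 2.* For $0<x<2\pi$,
$$
g_c(x)=\frac{i}{\Gamma(c)}\Big(2\sin\frac x2\Big)^{c-1}e^{i(c-1)(\pi-x)/2}.
$$
When all $c_j=c$, the product of the phases is constant on $\Delta_N$. So $\mu/Z$ is the probability distribution in the theorem. Divide (11) by $Z$, sum over the first $t$ times, and take real parts. ∎

*Proof of Theorem 3.* Here $a=b_j=1$. With $u=p+\frac12$,
$$
W(p)=\big(u^2-\tfrac14\big)^{-N},\qquad \psi(p+1)-\psi(p)=\frac{u+\frac12}{u^2-\frac14}.
$$
Let $I_n=\int_{\mathcal L}e^{2\pi iu}(u^2-\frac14)^{-n}\,du$. Integration by parts gives
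$$
\int_{\mathcal L}e^{2\pi iu}\,u\,\big(u^2-\tfrac14\big)^{-N-1}du=\frac{i\pi}{N}I_N,
\qquad\text{so}\qquad
\frac YZ=\frac{i\pi}N+\frac{I_{N+1}}{2I_N}.
$$
For $\operatorname{Re}s>0$ we have the classical transform [19, §13.2]
$$
\int_0^\infty e^{-sx}x^{n-1/2}J_{n-1/2}(x/2)\,dx=\frac{\Gamma(n)}{\sqrt\pi}\big(s^2+\tfrac14\big)^{-n}.
$$
Inverting it at $x=2\pi$, with $s=iu$, yields
$$
I_n=\frac{(-1)^n\sqrt\pi\,(2\pi)^{n+1/2}}{\Gamma(n)}\,J_{n-1/2}(\pi).
$$
This proves (4).

Put $r_n=\pi J_{n+1/2}(\pi)/J_{n-1/2}(\pi)$. The three-term Bessel recurrence and $J_{1/2}(\pi)=0$ give $r_2=3$ and the stated recursion. The power series of $J_\nu$ gives $r_n=O(1/n)$. Therefore
$$
r_N=\frac{\pi^2}{2N+1-r_{N+1}}=\frac{\pi^2}{2N+1}+O(N^{-3}). \qquad ∎
$$

## 5 Comparison with the second moment bound

The exact rate lets us measure the second moment bound without simulation. Take uniform proportions, and let $P$ be the cyclic shift matrix. The mean update $\bar K=(I+P)/2$ converges at rate $\log\cos(\pi/N)$. The bound of [8] is
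$$
\eta=\lim_{t\to\infty}\frac1{2t}\log\operatorname{Tr}X_t,\qquad X_0=I-\frac{\mathbf 1\mathbf 1^\top}N,\qquad X_{t+1}=\mathbb E\,[K^\top X_tK].
$$

We evaluate it by the method of [10]. The proportions have variance $1/12$, so by induction $X_t$ is circulant and
$$
X_{t+1}=\bar K^\top X_t\bar K+\frac{\operatorname{Tr}X_t}{12N}\,(P-I)^\top(P-I).
$$
Let $s_k=\sin^2(\pi k/N)$ for $1\le k\le N-1$. On the eigenvalues of $X_t$ belonging to these Fourier modes, the recursion acts by the positive matrix $\operatorname{diag}(1-s_k)+\frac1{3N}s\mathbf 1^\top$. Its Perron root gives
$$
\eta=\tfrac12\log(1-v),\qquad\text{where }0<v<s_1\ \text{ and }\ \sum_{k=1}^{N-1}\frac{v}{s_k-v}=2N+1 . \tag{12}
$$
Formulas (4) and (12) give the following values.

| $N$ | mean dynamics $\log\cos(\pi/N)$ | exact rate $\chi$ | bound $\eta$ |
|---|---|---|---|
| 3 | $-0.6931$ | $-0.5700$ | $-0.4377$ |
| 4 | $-0.3466$ | $-0.3072$ | $-0.2580$ |
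| 5 | $-0.2119$ | $-0.1935$ | $-0.1700$ |
| 6 | $-0.1438$ | $-0.1336$ | $-0.1205$ |

Since $s_k-s_1=\sin\frac{\pi(k-1)}N\sin\frac{\pi(k+1)}N$, the terms of (12) with $2\le k\le N-2$ sum to $O(1)$. Hence $v/s_1=1-1/N+O(N^{-2})$. With Theorem 3, we obtain
$$
\eta=-\frac{\pi^2}{2N^2}+\frac{\pi^2}{2N^3}+O(N^{-4}),\qquad
\chi=-\frac{\pi^2}{2N^2}+\frac{\pi^2}{4N^3}+O(N^{-4}). \tag{13}
$$
Consequently,
$$
\chi=\frac12\Big(\log\cos\frac\pi N+\eta\Big)+O(N^{-4}). \tag{14}
$$
On large rings with uniform proportions, the bound therefore has the correct leading term. It overstates the slowdown caused by randomness by a factor tending to two.

Finally, we evaluate the degenerate limit mentioned in the introduction. Let all $c_j=1$ and $a\downarrow0$, so that $\chi/a\to\operatorname{Re}\big(y'(0)/Z\big)$. Here $G(x)$ is proportional to $x^{N-1}$. Also $\psi'(p)=\sum_{k\ge0}(p+k)^{-2}$, and $(p+k)^{-2}$ is the transform of $-xe^{-ikx}$. Thus
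$$
\frac{y'(0)}Z=-\sum_{k\ge0}\int_0^{2\pi}\varphi(x)e^{-ikx}\,dx,\qquad \varphi(x)=x\Big(1-\frac x{2\pi}\Big)^{N-1}.
$$
As $\varphi(0)=\varphi(2\pi)=0$, these integrals sum to zero over all $k\in\mathbb Z$. The real part of their sum over $k\ge0$ is then $\frac12\int_0^{2\pi}\varphi$, which gives
$$
\lim_{a\downarrow0}\frac{\chi}{a}=-\frac{2\pi^2}{N(N+1)} . \tag{15}
$$

## 6 Summary and future plans

We have determined the a.s. rate of push-sum on directed rings with $N\ge3$ vertices and Beta proportions satisfying (1). The ring is used through the preservation of convex polygons, and the Beta law through Proposition 1. Other networks and other laws, including fixed proportions with random recipients, are not covered.

We expect (3) to be the first case of a formula for all the non-trivial Lyapunov exponents $\chi=\chi_2\ge\chi_3\ge\dots\ge\chi_N$.

**Conjecture 1.** *Suppose that all $c_j\ge1$, and let $m_1,m_2,\dots$ be the sequence $1,-1,2,-2,\dots$. Define*
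$$
M_{rs}(\varepsilon)=\int_{\mathbb R-i\operatorname{sgn}m_r}p^{s-1}e^{2\pi im_rp}\,W(p)\Big(1+\varepsilon\big(\psi(p+a)-\psi(p)\big)\Big)\,dp .
$$
*Then for $1\le k\le N-1$,*
$$
\chi_2+\dots+\chi_{k+1}=\operatorname{Re}\,\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\log\det\big(M_{rs}(\varepsilon)\big)_{r,s=1}^k .
$$

The case $k=1$ is Theorem 1. For $k=N-1$ the left side is $\mathbb E\log|\det K|$. With uniform proportions, both sides then equal $\frac{\pi^2}9-\frac83$ for $N=3$ and $\frac{\pi^2}{12}-\frac{15}4$ for $N=4$. We have no general proof for $k\ge2$.
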